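# The Price of Decentralized Learning Without an Honest Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Incentive-based schemes for decentralized learning tolerate an adversarial majority, but they rely on an honest node that computes whether or not computing pays. We remove that node and determine how much money training then takes. In our model each worker is risk neutral and acts once, on its own. It may pay for one noisy gradient, which nobody can reproduce, or it may make up a report.

For smooth nonconvex losses with bounded gradient noise, in high dimension and without collateral, the total reward needed to reach an $\varepsilon$-stationary point is $\widetilde\Theta(\varepsilon^{-5})$. The computation itself costs only $O(\varepsilon^{-4})$. The upper bound is achieved by a mechanism that evaluates a single stochastic gradient itself and runs for $O(\varepsilon^{-4})$ rounds. It succeeds with constant probability in every equilibrium, for every common prior of the workers, even if they gain a bounded benefit from sabotage. The lower bound holds for every mechanism that makes fewer than $\varepsilon^{-4}/\mathrm{polylog}(1/\varepsilon)$ evaluations itself, even in its best equilibrium. We also show that collateral of order $1/\varepsilon$ per worker is, up to logarithms, necessary and sufficient to bring the expected reward down to order $\varepsilon^{-4}$. The lower bound rests on a new family of exponentially many smooth losses that have disjoint sets of near-stationary points, yet at most six distinct gradients at each point.

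## 1 Introduction

Suppose that a data collector (DC) wants to minimize a loss $L:\mathbb R^d\to\mathbb R$ and cannot afford the gradient evaluations this requires. It therefore buys them from worker nodes. The evaluations are noisy, because of minibatch sampling, private data or finite precision, so two correct reports need not agree. In decentralized machine learning (DeML), the DC is a smart contract and the workers are anonymous participants who join in order to be paid.

The game of coding [2, 3] uses this motive to go beyond honest majorities. The DC accepts and rewards reports only when they are close to each other. One honest report then restrains any number of adversaries who want the reward. Akbari Nodehi, Moradi, Mohajer and Maddah-Ali [1] brought the idea to iterative optimization. Their algorithm VISTA adapts the acceptance threshold during training. Against a myopic adversary with unbiased noise, and given the gradient norm, it matches the rate of stochastic gradient descent (SGD) up to a logarithm.

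One participant in this account is not rational. The honest node computes in every round, although computing is costly and its effort cannot be observed. In a single-shot task this may be harmless, since an unknown answer is hard to guess. In training, the model moves slowly, and the gradient eventually becomes much smaller than the noise. A worker can then produce a plausible report without computing anything.

> **The question.** If every worker acts in its own interest, can the DC still train the model, and what is the least total reward that suffices?

SGD finds a point with $\|\nabla L\|\le\varepsilon$ using $O(\varepsilon^{-4})$ evaluations [16]. One might hope that a well-designed mechanism pays a constant multiple of their cost. We show that this is false, and we find the correct exponent. Our workers are risk neutral, act once, do not collude, and can each make one evaluation. The results are as follows.

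**1. Training with no honest worker.** We give a mechanism in which the DC evaluates one stochastic gradient in the entire run. It uses $O(\varepsilon^{-4})$ rounds and nonnegative payments totalling $O(\varepsilon^{-5})$. In every equilibrium, it returns an $\varepsilon$-stationary point with probability at least $2/3$ (Theorem 1). The DC does not know the workers' prior. Workers may shirk, bias their reports, and gain a bounded benefit from damaging the model.

**2. A matching lower bound.** In dimension $\Omega(\varepsilon^{-2})$, every mechanism with nonnegative payments must pay $\widetilde\Omega(\varepsilon^{-5})$, unless the DC itself makes $\widetilde\Omega(\varepsilon^{-4})$ evaluations (Theorem 2). This remains true if the DC knows the prior, selects the equilibrium, and is told the true loss before it pays. The proof needs a new geometric construction (Theorem 3).

**3. The collateral threshold.** If workers can post collateral of order $1/\varepsilon$ times the cost of an evaluation, the expected net payment falls to $O(\varepsilon^{-4})$. Collateral that is smaller by a polylogarithmic factor leaves it at $\widetilde\Omega(\varepsilon^{-5})$ (Theorems 1(b) and 2(b)).

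**Notation.** Norms are Euclidean, and $x_+=\max\{x,0\}$. The letter $C$ denotes a positive absolute constant that may change between statements. In the theorems and proofs, $O(\cdot)$ and $\Theta(\cdot)$ hide only absolute constants. A tilde also hides logarithms.

## 2 Problem Formulation

An *instance* consists of a loss and a gradient oracle. The loss $L$ is $\ell$-smooth and satisfies $L(0)-\inf L\le F$ and $\|\nabla L\|\le\Gamma$. The value $\Gamma=\infty$ is allowed. A call to the oracle at $w$ returns a fresh independent vector $Y$ with

$$\mathbb E Y=\nabla L(w),\qquad \|Y-\nabla L(w)\|\le\Delta .$$

The law of the noise may depend on $w$ and on the instance, and it need not be symmetric. We write

$$G=\Delta+\min\{\Gamma,\sqrt{\ell F}\}.$$

The DC commits to a *mechanism* with finitely many rounds. In round $t$ it sends a new worker a query point and a message. Both may depend on the DC's coins and on everything it has observed. The worker may decline, in which case its payment is zero. Otherwise it makes at most $\tau$ oracle calls at the query point, possibly none, and sends a report. Each call costs it $c>0$. The main case is $\tau=1$, as in [1]. When $\tau>1$, the worker may decide adaptively when to stop.

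Nobody else sees a worker's calls or their results. The DC can give one query to several workers without showing them each other's reports, so replication with a consistency check is a special case.

The DC may also make some oracle calls itself, which we call *trusted*. At the end it outputs a point $\widehat W$ and makes net payments $P_t\ge -s$. Here $s\ge0$ is the *collateral*, and $s=0$ means that a worker can lose nothing but its reward.

An *environment* specifies three things:

- a common prior from which the instance is drawn;
- side information about the instance, given to each worker before play;
- for each worker, a private benefit $B_t\in[0,v]$, which is an arbitrary function of the instance and the entire play.

For example, the workers may know $L$ exactly, and $B_t$ may increase with the error of the final model. Worker $t$ sees its side information, the DC's query and message, and its own samples. If it makes $n_t$ calls, its utility is

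$$P_t-c\,n_t+B_t. \tag{1}$$

An *equilibrium* is a profile of randomized strategies in which no worker can raise its expected utility by deviating alone. It is *successful* if

$$\Pr\big(\|\nabla L(\widehat W)\|\le\varepsilon\big)\ge 2/3,$$

where the probability includes the draw of the instance. The DC knows $\ell,F,\Gamma,\Delta,c$ and $v$. It wants to succeed with a small total payment $\sum_tP_t$.

**Remark 1.** In [1], the adversary's utility is a function of the error and the acceptance probability, and computing is free. We use the form (1) because our question concerns amounts of money. Like [1], we do not treat a coalition that plans across rounds.

## 3 Main Results

### 3.1 The mechanism

A worker will compute only if a sample improves its expected payment by at least $c$. Suppose that the gradient is already known to within $\varepsilon$. One more sample then typically improves a bet on its direction by only about $\varepsilon/G$. This suggests offering bets of size $cG/\varepsilon$.

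Such a bet encourages computation only if its odds are almost fair to a worker who has not computed. The DC does not know the workers' beliefs, so we let the workers set the odds through a market.

Fix a set $\mathcal U$ of allowed bids. It lies in the unit ball, contains $0$, and its convex hull contains the ball of radius $1/2$. It may be finite or the whole unit ball.

**Procedure** $\mathsf{Market}(w,Q_0,r,N)$. For $i=1,\dots,N$:

1. Show a new worker the query $w$, the price $Q_{i-1}$ and the public record. Receive a sealed bid $U_i\in\mathcal U$. Treat a refusal as the sealed bid $0$.
2. Draw a fair sign $\xi_i$.
3. If $\xi_i=-1$, publish $U_i$ and let $Q_i$ be the projection of $Q_{i-1}+(r/\sqrt N)U_i$ onto the unit ball. If $\xi_i=+1$, keep the bid sealed and set $Q_i=Q_{i-1}$.

Return $\frac1N\sum_{i=1}^NQ_{i-1}$.

To *settle* a market at rate $R$ against a vector $V$ in the unit ball, the DC pays each participating worker

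$$R\,(1+\xi_i)\big(2+\langle U_i,V-Q_{i-1}\rangle\big)\in[0,8R]. \tag{2}$$

Thus each bid is either used or paid, and never both. A paid bid cannot influence the vector against which it is settled, even when later workers produce that vector.

Each training step uses one market to obtain a descent direction. Afterwards, the DC selects one step at random. A short sequence of audit markets estimates the gradient at that step, and the audit markets are settled against the single trusted sample.

Put $\bar c=c+v$ and $\operatorname{clip}(y)=y/\max\{2G,\|y\|\}$, and set

$$J=\Big\lceil \frac{100\ell F}{\varepsilon^2}\Big\rceil,\quad h=\sqrt{\frac F{\ell J}},\quad \nu=\frac{\sqrt{\ell F/J}}{320\,G},\quad m=\Big\lceil\log_2\frac1\nu\Big\rceil. \tag{3}$$

**Algorithm 1.**

1. *Train.* Set $W_0=0$. For $j=1,\dots,J$, let $\bar Q_j=\mathsf{Market}(W_{j-1},0,1,\lceil16/\nu^2\rceil)$ and $W_j=W_{j-1}-h\bar Q_j$.
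2. *Select.* Draw $j^*$ uniformly from $\{1,\dots,J\}$. The output is $\widehat W=W_{j^*-1}$.
3. *Audit.* Set $A_0=0$. For $k=0,\dots,m-1$, let $A_{k+1}=\mathsf{Market}(\widehat W,A_k,2^{-k},4^{k+7})$.
4. *Pay the auditors.* Make one trusted call at $\widehat W$, obtaining $Y^*$. Settle audit market $k$ at rate $32\cdot4^k\bar c$ against $\operatorname{clip}(Y^*)$.
5. *Pay the trainers.* Settle training market $j^*$ at rate $J\bar c/\nu$ against $V=A_m/\|A_m\|$, with $V=0$ if $A_m=0$. The other training markets pay nothing.

**Theorem 1.** *Let $0<\varepsilon\le\min\{G,\ell F/G\}$. Algorithm 1 makes one trusted call and runs for $O(\ell FG^2/\varepsilon^4)$ rounds. For every dimension, every $\tau\ge1$ and every environment, all of its equilibria are successful. Moreover:*

*(a) All payments are nonnegative, and in every play*

$$\sum_tP_t=O\Big(\bar c\,\frac{\ell FG^3}{\varepsilon^5}\Big).$$

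*(b) Suppose that each participating training worker is charged an entry fee $s=2\bar c/\nu=O(\bar cG/\varepsilon)$. Then every equilibrium is still successful, and*

$$\mathbb E\sum_tP_t=O\Big(\bar c\,\frac{(\ell F+G^2)G^2}{\varepsilon^4}\Big).$$

The proof is in Appendix A, and it does not need to describe the equilibria. A regret bound shows that the workers' average trading profit is small, whatever they do. A wrong price, however, would give a large profit to any worker who computed one sample and bet on it. Hence the price cannot often be wrong.

**Remark 2.** Suppose that $\mathcal U$ is finite and that the prior, the side information and the noise laws have finite supports. Then the game is finite, so equilibria exist. This includes the environment of Theorem 2 below.

**Remark 3.** The proof uses the privacy of a sealed bid only to ensure that it does not affect the settlement vector. Suppose that the DC skips the audit and lets $A_m$ be the mean of $\lceil\nu^{-2}\rceil$ clipped trusted samples at $\widehat W$. This estimate has expected error at most $\nu$, and no bid in market $j^*$ affects it. The same proof then applies even if each worker sees everything that earlier workers saw and did. So $O(G^2/\varepsilon^2)$ trusted calls also handle a single myopic adversary that runs all the nodes and maximizes (1) separately in each round.

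### 3.2 The lower bound

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\lambda=\ln(e+\ell F/\varepsilon^2)$, and suppose that*

$$C\varepsilon\le\min\{\Delta/\lambda^2,\ \sqrt{\ell F}/\lambda^3\},\qquad d\ge C\ell F/\varepsilon^2,\qquad \Gamma\ge\Delta .$$

*Put $n_\varepsilon=\ell F\Delta^2/(C\lambda^8\varepsilon^4)$. There is an environment, with no side information and no private benefits, in which every successful equilibrium of every mechanism with at most $n_\varepsilon$ trusted calls satisfies the following.*

*(a) For any collateral, $\mathbb E\sum_tP_t\ge c\,n_\varepsilon$.*

*(b) If $s\le c\Delta/(C\lambda^2\varepsilon)$, then*

$$\mathbb E\sum_tP_t\ \ge\ \frac{c\,\ell F\Delta^3}{C\sqrt\tau\,\lambda^9\,\varepsilon^5}.$$

*Both bounds hold even if the DC is told the instance after it outputs $\widehat W$ and before it pays.*

For $\tau=1$ and fixed parameters with $\Gamma\ge\Delta$, Theorems 1 and 2 give the exponent $5$ without collateral. They also place the collateral threshold at $\widetilde\Theta(1/\varepsilon)$. If in addition $v=O(c)$ and $G=O(\Delta)$, as happens when $\Gamma=\Delta$, the bounds without collateral match in every parameter. The price is then $\widetilde\Theta(c\,\ell F\Delta^3/\varepsilon^5)$.

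The economic step of the proof is short when $\tau=1$ and $s=0$. Suppose that at each query, the answer laws of all instances have likelihood ratio within $1\pm\kappa$ of one known law. A worker can sample from that law for free and report as though the sample were real. This earns at least a $1/(1+\kappa)$ fraction of what computing earns. So a worker who computes must expect a payment of at least $c/\kappa$.

The difficulty is to find instances on which this holds everywhere with $\kappa=\widetilde O(\varepsilon/\Delta)$, and on which $\widetilde\Omega(\varepsilon^{-4})$ samples are still needed. In the standard hard instances [15], progress comes from rare answers that reveal a hidden direction. Such answers cannot be forged, so the argument fails there. We use the following family instead.

**Theorem 3.** *Let $D\ge4$ be an integer, let $K\ge2\sqrt{1+\ln D}$, and let $d\ge CDK^4$. There are $2^D$ differentiable functions $f_\theta:\mathbb R^d\to\mathbb R$ such that:*

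*(i) $\|\nabla f_\theta\|\le CK^2$, the gradient $\nabla f_\theta$ is $CK^7$-Lipschitz, and $f_\theta(0)-\inf f_\theta\le2D$;*

*(ii) at every $x$, the vector $\nabla f_\theta(x)$ takes at most six values as $\theta$ varies;*

*(iii) at every $x$, at most one $\theta$ has $\|\nabla f_\theta(x)\|<1/(8K)$.*

To construct the family, we embed a binary tree of depth $D$ in Euclidean space and let $\theta$ be a leaf. Along the tree, $f_\theta$ is roughly the distance to $\theta$. A gradient therefore reveals only which nearby branch leads to $\theta$. Away from the tree, a term that does not depend on $\theta$ pulls every point back.

The main work is to show that these two terms create no other stationary points, including at the branchings. Appendix B derives Theorem 2 from Theorem 3, and Appendix C proves Theorem 3.

**Remark 4.** The one trusted call cannot be removed from a mechanism with finitely many messages and reports. In the environment of Theorem 2, forbid computing and take a Nash equilibrium of the resulting finite game. If the DC makes no call and no other worker computes, a worker's payment does not depend on the instance. A sample is then worthless, so the profile remains an equilibrium when computing is allowed. Its output is independent of the instance, and by Theorem 3(iii) it succeeds with probability at most $2^{-D}$.

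## 4 Related Works

The game of coding [2, 3] and VISTA [1] assume at least one honest node. They study error, acceptance probability and the number of rounds. The temptation to skip costly work is known in blockchain systems as the verifier's dilemma [8]. In economics, Grossman and Stiglitz [9] observed that informative prices remove the incentive to acquire information. Theorem 2 quantifies a related tension for optimization.

Several works consider strategic workers in SGD. Akbay and Tepedelenlioglu [4] reward agreement among cost-sensitive agents. Dorner et al. [5] and Chen and Wang [6] use penalties or payments to discourage gradient manipulation. OVIG [7] checks training by audits backed by deposits, and Cai, Daskalakis and Papadimitriou [14] buy effort for statistical estimation. We know of no earlier matching bounds on the total payment for nonconvex stochastic optimization.

Our mechanism builds on existing ideas. Market scoring rules are due to Hanson [10], and Chen and Vaughan [11] connected market makers to no-regret learning. Abernethy and Frongillo [12] use a market to learn a hypothesis against a released test set, and they discuss collateral and vouchers. De Alfaro et al. [13] show that a hierarchy lets a constant amount of trusted work supervise a large crowd. Li et al. [17] optimize bounded scoring rules to induce effort. Theorem 1 adds a convergence guarantee in every equilibrium, for unknown priors, at a nearly optimal price.

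The role of likelihood ratios under limited liability is classical [18], and the forging distribution in Appendix B is Shtarkov's normalized maximum likelihood [19]. The exponent $4$ for the number of oracle calls was established under bounded variance by Arjevani et al. [15]. Fano's method is standard in stochastic convex optimization [20]. Theorem 3 uses Bourgain's embedding of trees [21], dimension reduction [22], Lipschitz extension [23] and Lasry–Lions smoothing [24]. Its new content is that properties (ii) and (iii) can hold together with only polylogarithmic losses in (i).

## 5 Conclusion

With risk-neutral workers who each act once and make at most one evaluation, a single trusted sample can replace the honest node. The number of rounds remains that of SGD, but the payments do not. In high dimension, their worst-case total is $\widetilde\Theta(\varepsilon^{-5})$ unless workers post collateral of order about $1/\varepsilon$.

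Three questions remain open. We do not handle far-sighted coalitions. Our payments are deferred lotteries, which risk-averse workers would discount. Finally, we have not matched the dependence on $\tau$ in Theorem 2.

## Appendix A. Proof of Theorem 1

Let $z(w)$ be the mean of $\operatorname{clip}(Y)$ for a call at $w$, given the instance. Then $\|z(w)\|\le1$. Fix an equilibrium.

We treat the two kinds of market together, with the following conventions. In both cases, $z$ denotes $z(w)$ at the market's query.

- For audit market $k$, put $R=32\cdot4^k\bar c$, $\bar V=z$ and $X_i=(z-Q_{i-1})/4$. The expectation $\mathbb E'$ is the ordinary one.
- For training market $j$, put $R=\bar c/\nu$, $\bar V=V$ and $X_i=z/2$. The expectation $\mathbb E'$ is conditional on $j^*=j$.

The trusted sample is drawn after all bids, and its clipped value has conditional mean $z$. Also, $j^*$ is uniform and independent of the training phase. So in both cases, a worker who always participates has expected payment, before any fee,

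$$2R+R\,\mathbb E'\big[(1+\xi_i)\langle U_i,\bar V-Q_{i-1}\rangle\big]. \tag{4}$$

**Lemma 1.** *If $\mathbb E'\|\bar V-Q_0\|^2\le r^2$, then*

$$\mathbb E'\sum_{i=1}^N(1+\xi_i)\langle U_i,\bar V-Q_{i-1}\rangle\le4r\sqrt N, \tag{5}$$

$$\frac1N\sum_{i=1}^N\mathbb E'\big[(1+\xi_i)\langle X_i,\bar V-Q_{i-1}\rangle\big]\le\frac{\bar c}R+\frac{4r}{\sqrt N}. \tag{6}$$

*This holds with or without the entry fee.*

*Proof.* Write $1+\xi_i=(1-\xi_i)+2\xi_i$, and put $a=r/\sqrt N$. Projection onto the unit ball does not increase the distance to $\bar V$. So when $\xi_i=-1$,

$$2\langle U_i,\bar V-Q_{i-1}\rangle\le\frac{\|Q_{i-1}-\bar V\|^2-\|Q_i-\bar V\|^2}{a}+a.$$

The price is unchanged when $\xi_i=+1$. By telescoping, the terms with $1-\xi_i$ have expected sum at most $r^2/a+aN=2r\sqrt N$.

The remaining terms sum to

$$2\Big\langle\sum_i\xi_iU_i,\ \bar V-Q_0\Big\rangle+2\sum_i\xi_i\langle U_i,Q_0-Q_{i-1}\rangle.$$

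Each sign is drawn after its bid. Hence the last sum has mean zero, and $\mathbb E'\|\sum_i\xi_iU_i\|^2\le N$. By Cauchy–Schwarz, the first term has mean at most $2r\sqrt N$. This proves (5).

For (6), consider the following deviation of worker $i$. It always participates, makes one call, and puts $Z=\operatorname{clip}(Y)$. It submits a random bid with mean $(Z-Q_{i-1})/4$ in an audit market, or $Z/2$ in a training market. Both vectors have norm at most $1/2$, so this is possible within $\mathcal U$.

Couple this play with the equilibrium play by keeping all other randomness the same. If $\xi_i=-1$, the amount (2) is zero in both plays. If $\xi_i=+1$, no later message depends on the worker's action. The settlement vector is then the same in both plays, and it does not depend on the deviator's fresh sample. The deviation therefore earns (4) with $U_i$ replaced by $X_i$.

The deviation raises the computing cost by at most $c$ and lowers the private benefit by at most $v$. Without a fee, declining earns no more than bidding $0$, so (4) bounds the equilibrium payment from above. With the fee $2R$, declining and bidding $0$ have the same expected payment. The equilibrium payment and the deviation payment then both equal their formulas minus $2R$. In either case, the equilibrium condition gives

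$$\mathbb E'\big[(1+\xi_i)\langle X_i,\bar V-Q_{i-1}\rangle\big]\le\frac{\bar c}R+\mathbb E'\big[(1+\xi_i)\langle U_i,\bar V-Q_{i-1}\rangle\big].$$

Average over $i$ and apply (5). ∎

**The audit is accurate.** We show by induction that $\mathbb E\|z(\widehat W)-A_k\|^2\le4^{-k}$. The case $k=0$ is clear. In audit market $k$, the sign $\xi_i$ is independent of $(z,Q_{i-1})$. So (6) and Jensen's inequality give

$$\mathbb E\|z-A_{k+1}\|^2\le4\Big(\frac{4^{-k}}{32}+\frac{4\cdot2^{-k}}{2^{k+7}}\Big)=4^{-k-1}.$$

In particular,

$$\mathbb E\|z(\widehat W)-A_m\|\le\nu. \tag{7}$$

**The training prices are descent directions.** Put $z_j=z(W_{j-1})$ and $e_j=\|z_j\|-\langle z_j,\bar Q_j\rangle$. Since $\|\bar Q_j\|\le1$, we have $e_j\ge0$. Since $\langle A_m,V\rangle=\|A_m\|$, we also have

$$\|z_j\|-\langle z_j,V\rangle\le2\|z_j-A_m\|.$$

The factor $1+\xi_i$ lies in $[0,2]$, has mean one, and is independent of $(z_j,Q_{i-1})$. Hence

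$$\mathbb E'\big[(1+\xi_i)\langle z_j,V-Q_{i-1}\rangle\big]\ge\mathbb E\big[\|z_j\|-\langle z_j,Q_{i-1}\rangle\big]-4\,\mathbb E'\|z_j-A_m\|.$$

Now (6), with $r=1$ and $N\ge16/\nu^2$, gives $\mathbb Ee_j\le4\nu+4\,\mathbb E'\|z_j-A_m\|$. Summing over $j$ and using (7), we get $\mathbb E\sum_je_j\le8\nu J$. By Markov's inequality, the event

$$\mathcal G=\Big\{\sum_je_j\le80\nu J\Big\}$$

has probability at least $9/10$.

**Convergence.** Suppose that $L(W_{j-1})-\inf L\le2F$. Smoothness then gives $\|\nabla L(W_{j-1})\|\le\min\{\Gamma,2\sqrt{\ell F}\}$. So every sample at this point has norm at most $2G$, and $z_j=\nabla L(W_{j-1})/(2G)$. The descent lemma yields

$$L(W_j)\le L(W_{j-1})-h\|\nabla L(W_{j-1})\|+2Gh\,e_j+\ell h^2/2. \tag{8}$$

On $\mathcal G$, the choices in (3) give

$$\sum_{j=1}^J\big(2Gh\,e_j+\ell h^2/2\big)\le160\,G\nu hJ+F/2=F.$$

All these terms are nonnegative. By induction, $L(W_j)-\inf L\le2F$ for every $j$ on $\mathcal G$, so (8) always applies there. Summing it gives

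$$\frac1J\sum_{j=1}^J\|\nabla L(W_{j-1})\|\le\frac{2F}{hJ}\le\frac\varepsilon5 .$$

The index $j^*$ is independent of the training phase. So the success probability is at least $\frac9{10}\cdot\frac45>\frac23$.

**Rounds and payments.** The assumption on $\varepsilon$ implies $\varepsilon^2\le\ell F$. Thus $J=\Theta(\ell F/\varepsilon^2)$ and $\nu=\Theta(\varepsilon/G)$, with $\nu<1$. Training takes $O(J/\nu^2)$ rounds, and the audit takes $O(1/\nu^2)$.

By (2), training pays $O(\bar cJ/\nu^3)$ and the audit pays $O(\bar c/\nu^4)$. The first bound dominates because $\varepsilon\le\ell F/G$. This proves (a).

With the entry fee, (4) and (5) bound the expected net payment of each training market by $4R\sqrt N=O(\bar c/\nu^2)$. Adding the $J$ training markets and the audit proves (b). ∎

## Appendix B. Proof of Theorem 2

**The environment.** Put $K=2\sqrt\lambda$ and $D=\lfloor\ell F/(C_1K^9\varepsilon^2)\rfloor$, where $C_1$ is a large absolute constant. When the constant of Theorem 2 is large enough, its hypotheses ensure that Theorem 3 applies. Define

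$$L_\theta(w)=\alpha\beta\,f_\theta(w/\beta),\qquad\alpha=16K\varepsilon,\qquad\beta=C_2K^7\alpha/\ell,$$

where $C_2$ is the constant of Theorem 3. Each $L_\theta$ is $\ell$-smooth. Its initial gap is at most $2D\alpha\beta$, which is at most $F$ when $C_1\ge512C_2$. By (iii), every point is $\varepsilon$-stationary for at most one $\theta$. By (i),

$$\|\nabla L_\theta\|\le\kappa\Delta/12,\qquad\text{where }\kappa=192\,C_2K^3\varepsilon/\Delta\le1/2 .$$

By (ii), at each $w$ there are orthonormal vectors $u_1,\dots,u_6$ whose span contains $\nabla L_\theta(w)$ for all $\theta$. They can be chosen measurably in $w$ by Gram–Schmidt. The oracle of instance $\theta$ returns

$$\pm\frac\Delta2u_i\quad\text{with probability}\quad\frac1{12}\pm\frac{\langle\nabla L_\theta(w),u_i\rangle}{\Delta},\qquad i=1,\dots,6. \tag{9}$$

This oracle is unbiased, and its noise has norm at most $\Delta$. Each probability in (9) lies in $[(1-\kappa)/12,(1+\kappa)/12]$. The prior on $\theta$ is uniform.

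Fix a successful equilibrium. We may assume that its expected total payment is finite.

**Many samples are needed.** Let $\mathbb P$ be the joint law of $\theta$ and the play up to the output. Let $\mathbb P_0$ be the law under the same strategies when every oracle answer is uniform on its twelve possible values. One call contributes at most $\kappa^2$ to the relative entropy. If $n$ counts all calls, including trusted ones, the chain rule gives

$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\kappa^2\,\mathbb En.$$

Under $\mathbb P_0$ the output is independent of $\theta$, so it succeeds with probability at most $2^{-D}$. Data processing then gives

$$\kappa^2\,\mathbb En\ge\tfrac23D\ln2-\ln2\ge D/4.$$

We have $D/\kappa^2=\Theta(\ell F\Delta^2/(\lambda^{7.5}\varepsilon^4))$. So $n_\varepsilon\le D/(8\kappa^2)$ for large $C$, and the workers' calls satisfy

$$\mathbb E\sum_tn_t\ge\frac D{8\kappa^2}\ge n_\varepsilon. \tag{10}$$

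Every worker can decline, so $\mathbb EP_t\ge c\,\mathbb En_t$. This proves (a).

**Lemma 2.** *If $s\le c/(50\kappa)$, then $\mathbb EP_t\ge c\,\mathbb En_t/(50\kappa\sqrt\tau)$ for every $t$.*

*Proof.* Let $I$ be the worker's information on arrival, including its private random seed. In equilibrium, no deviation is profitable conditional on $I$, almost surely. If the worker makes no call given $I$, the option to decline gives $\mathbb E[P_t\mid I]\ge0$.

Otherwise, put $\bar n=\mathbb E[n_t\mid I]\in[1,\tau]$. Let $\mu_g$ be the law of the worker's stopped sequence of samples when the gradient at its query is $g$. There are at most six possible values of $g$. Let $g^*$ be the most likely one given $I$. It has probability at least $1/6$, so the expected number of calls under $\mu_{g^*}$ is at most $6\bar n$.

By (9), the relative entropy between any two single-call laws is at most $(2\kappa)^2/(1-\kappa)\le8\kappa^2$. The chain rule and Pinsker's inequality give $\mathrm{TV}(\mu_{g^*},\mu_g)\le5\kappa\sqrt{\bar n}$. Therefore

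$$S:=\sum_y\max_g\mu_g(y)\le1+\sum_{g\ne g^*}\mathrm{TV}(\mu_{g^*},\mu_g)\le1+25\kappa\sqrt{\bar n}.$$

Consider the deviation that makes no call, draws a sequence $y$ with probability $\max_g\mu_g(y)/S$, and reports as though it had observed $y$. For every instance, each sequence is now at least $1/S$ times as likely as before. Given the instance, the earlier play and the report, the rest of the game has the same law as before.

Put $A=\mathbb E[P_t+s\mid I]$. Since $P_t+s\ge0$, its conditional mean after the deviation is at least $A/S$. The equilibrium condition gives $A-c\bar n\ge A/S$, and hence

$$c\bar n\le A(S-1)\le25\kappa\sqrt{\bar n}\,A .$$

Using $s\le c/(50\kappa)$ and $1\le\bar n\le\tau$, we obtain

$$\mathbb E[P_t\mid I]\ge\frac{c\sqrt{\bar n}}{50\kappa}\ge\frac{c\,\bar n}{50\kappa\sqrt\tau}.$$

Take expectations over $I$. ∎

For large $C$, the collateral condition in (b) implies $s\le c/(50\kappa)$. Lemma 2 and (10) then give

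$$\mathbb E\sum_tP_t\ge\frac{cD}{400\,\kappa^3\sqrt\tau}=\Theta\Big(\frac{c\,\ell F\Delta^3}{\sqrt\tau\,\lambda^9\varepsilon^5}\Big).$$

Nothing in the argument prevents the payments from depending on $\theta$. This proves the last assertion of the theorem. ∎

## Appendix C. Proof of Theorem 3

Let $\mathbb T$ be the complete binary tree of depth $D$, with the root at the top. We regard each edge as a unit segment and write $d_{\mathbb T}$ for the path metric. The index $\theta$ ranges over the leaves.

### C.1 Embedding the tree

Let $\gamma$ be a map on $\mathbb T$ that is affine on each edge, and let $\sigma$ be a point other than the root. The path from the root arrives at $\sigma$ through some edge. We write $b(\sigma)$ for the image of the lower end of that edge minus the image of its upper end.

**Lemma 3.** *There is a map $\gamma:\mathbb T\to\mathbb R^d$, affine on edges and sending the root to $0$, with the following properties.*

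*(E1) $d_{\mathbb T}(\sigma,\sigma')/7\le\|\gamma(\sigma)-\gamma(\sigma')\|\le K\,d_{\mathbb T}(\sigma,\sigma')$.*

*(E2) If $\sigma$ is not the root and is at least as deep as $\sigma'$, then $\langle\gamma(\sigma)-\gamma(\sigma'),b(\sigma)\rangle\ge d_{\mathbb T}(\sigma,\sigma')/7$.*

*(E3) For each vertex $p$ and any signs assigned to its neighbors $q$, there is a vector $g$ with $\|g\|\le3$ such that each $\langle g,\gamma(q)-\gamma(p)\rangle$ equals the assigned sign.*

*Proof.* We start with a piecewise linear form of Bourgain's embedding [21], with one coordinate for each edge. Let $\varphi$ interpolate the values $\varphi(k)=\sqrt k$, $k=0,1,\dots$, linearly. If the path from the root to $\sigma$ covers a positive length of the edge $e$, let $a_e(\sigma)$ be the distance from the upper end of $e$ to $\sigma$. Otherwise let $a_e(\sigma)=0$. Put $\gamma_0(\sigma)=(\varphi(a_e(\sigma)))_e$.

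Let $e_1,e_2,\dots$ be the edges met on the way from $\sigma$ up to the root. The edge vector $b_0(\sigma)$ of $\gamma_0$ is supported on these edges. Its entry at $e_k$ is

$$\sqrt k-\sqrt{k-1}\in\big[1/(2\sqrt k),\,1/\sqrt k\big].$$

So $\|b_0(\sigma)\|\le\sqrt{1+\ln D}\le K/2$, and $\gamma_0$ is $K/2$-Lipschitz.

Let $\sigma'\ne\sigma$ be no deeper than $\sigma$. Let $l_k$ be the length of the part of $e_k$ between $\sigma$ and the lowest common ancestor of the two points. Then $l:=\sum_kl_k\ge d_{\mathbb T}(\sigma,\sigma')/2$.

Let $x_k$ be the $e_k$-coordinate of $\gamma_0(\sigma)-\gamma_0(\sigma')$. Every $x_k$ is nonnegative, and $x_1=l_1$. If $k\ge2$ and $l_k>0$, then $a_{e_k}(\sigma')=1-l_k$, so

$$x_k\ge\sqrt{k-1}-(1-l_k)\ge l_k\sqrt{k-1}.$$

Thus $x_k\ge l_k\sqrt{k/2}$ for all $k$, and

$$\langle\gamma_0(\sigma)-\gamma_0(\sigma'),b_0(\sigma)\rangle\ge l/(2\sqrt2)\ge d_{\mathbb T}(\sigma,\sigma')/6.$$

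Suppose that $n$ of the $l_k$ are positive. If $n\le2$, then $\sum_kx_k^2\ge l^2/4$. If $n\ge3$, then $l_k=1$ for $1<k<n$, so

$$\sum_kx_k^2\ge(n^2-n-2)/4\ge n^2/9\ge l^2/9.$$

Hence $\|\gamma_0(\sigma)-\gamma_0(\sigma')\|\ge d_{\mathbb T}(\sigma,\sigma')/6$.

For (E3), take $g$ supported on the edges at $p$. The equation for the parent, if there is one, fixes the parent-edge entry at $\pm1$. The equation for a child has coefficient $1$ on that child's edge, $\sqrt2-1$ on the parent edge, and $0$ on the other child's edge. So there is a solution with $\|g\|\le\sqrt5$.

Finally, we reduce the dimension. At most $2^{4(D+1)}$ subspaces are spanned by the images of four vertices. Apply the Johnson–Lindenstrauss lemma [22] to orthonormal bases of these subspaces. It gives a linear map into dimension $O(DK^4)$ that changes $\langle x,y\rangle$ by at most $\|x\|\|y\|/(100K^2)$ whenever $x$ and $y$ lie in a common such subspace.

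Let $\gamma$ be the composition of this map with $\gamma_0$. Each instance of (E1)–(E3) involves only one of these subspaces. The constants $6$, $K/2$ and $\sqrt5$ therefore degrade at most to $7$, $K$ and $3$. ∎

### C.2 A Lipschitz family

Pairwise intersecting closed balls in a finite metric tree have a common point. Consequently, every Lipschitz map from a subset of a metric space into $\mathbb T$ extends to the whole space with the same constant [23]. Let $\pi:\mathbb R^d\to\mathbb T$ be a $7$-Lipschitz extension of $\gamma^{-1}$.

For each vertex $p$, put

$$\omega_p(x)=\big(1-d_{\mathbb T}(\pi(x),p)\big)_+ .$$

These weights are $7$-Lipschitz and sum to one.

Fix a leaf $\theta$ and put $H(\sigma)=d_{\mathbb T}(\sigma,\theta)$. Let $g_p$ be the vector from (E3) for the signs $H(q)-H(p)$, chosen to depend only on $p$ and those signs. Let $[\cdot]$ denote truncation to $[-2,2]$, and define

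$$H_p(x)=H(p)+\big[\langle g_p,x-\gamma(p)\rangle\big],\qquad E_\theta(x)=\sum_p\omega_p(x)H_p(x).$$

Each $H_p$ is $3$-Lipschitz, and

$$H_p(\gamma(\sigma))=H(\sigma)\quad\text{whenever }d_{\mathbb T}(\sigma,p)\le1. \tag{11}$$

The *downhill vector* of an edge is $\gamma(q)-\gamma(p)$, where its ends are labeled so that $H(q)=H(p)-1$. For a Lipschitz function $\psi$, write

$$\psi'(x;u)=\limsup_{t\downarrow0}\frac{\psi(x+tu)-\psi(x)}t.$$

Put $\rho=1/(C_3K^2)$, where $C_3$ is a large absolute constant.

**Lemma 4.**

*(a) $E_\theta$ is $C_0$-Lipschitz for an absolute constant $C_0$.*

*(b) On any ball of radius $1/100$, there are at most six functions $E_\theta$ up to additive constants.*

*(c) If $x$ is within $4\rho$ of the image of an edge with downhill vector $a$, then $E_\theta'(x;a)\le-1/2$.*

*Proof.* Fix $x$, and let $p_0$ be a vertex within $1/2$ of $\pi(x)$. On the ball of radius $1/100$ about $x$, only $p_0$ and its at most three neighbors have nonzero weight. For $x'$ in this ball,

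$$E_\theta(x')-E_\theta(x)=\sum_p\omega_p(x)\big(H_p(x')-H_p(x)\big)+\sum_p\big(\omega_p(x')-\omega_p(x)\big)\big(H_p(x')-H(\pi(x))\big). \tag{12}$$

The last factor is at most $4$ in absolute value for these vertices. This proves (a).

On the same ball, $E_\theta-H(p_0)$ depends on $\theta$ only through the downhill orientations of the edges in the subtree of radius $2$ about $p_0$. These orientations are determined by the point of that subtree nearest to $\theta$. This point has degree one in the subtree, and there are at most six such points. This proves (b).

For (c), let $\|x-\gamma(\sigma)\|\le4\rho$ with $\sigma$ on the edge. Then $d_{\mathbb T}(\pi(x),\sigma)\le28\rho$, and so $\|x-\gamma(\pi(x))\|=O(K\rho)$. Apply (12) with $x'=x+ta$ and let $t\downarrow0$.

For the two ends of the edge, the truncation is inactive and $H_p$ changes at rate $-1$. All other vertices have total weight at most $28\rho$, and their $H_p$ change at rate at most $3K$.

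For small $t$, the second sum involves only vertices within distance $1$ of $\pi(x)$. For these, (11) gives $|H_p(x)-H(\pi(x))|=O(K\rho)$, and each weight changes at rate at most $7K$. Hence $E_\theta'(x;a)\le-1+O(K^2\rho)$, which is at most $-1/2$ for large $C_3$. ∎

Let $\operatorname{dist}(x)$ be the distance from $x$ to $\gamma(\mathbb T)$. Define

$$\Phi_\theta(x)=E_\theta(x)+M\big(\operatorname{dist}(x)-\rho\big)_+,\qquad M=32(C_0+1)K^2 .$$

This function is $\Lambda$-Lipschitz with $\Lambda=C_0+M=O(K^2)$. It satisfies $\Phi_\theta\ge-2$ and $\Phi_\theta(0)=D$.

### C.3 A descent direction away from the target leaf

Put $\delta=\rho/(C_4K^3)$, where $C_4$ is a large absolute constant.

**Lemma 5.** *If $\|x_0-\gamma(\theta)\|>45K\rho$, there is a unit vector $\hat u$ such that $\Phi_\theta'(x;\hat u)\le-1/(8K)$ whenever $\|x-x_0\|\le\delta$.*

*Proof.* Let $\mathcal B$ be the closed ball of radius $\delta$ about $x_0$, and put $r_0=\operatorname{dist}(x_0)$. Let $\mathcal N$ be the set of $\sigma\in\mathbb T$ such that $\gamma(\sigma)$ is a nearest point of $\gamma(\mathbb T)$ to some point of $\mathcal B$. This set is compact.

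For $x\in\mathcal B$, choose a nearest point $\gamma(\sigma_x)$ and write $y_x=x-\gamma(\sigma_x)$. If $y_x\ne0$, then for every vector $u$,

$$\operatorname{dist}'(x;u)\le\langle y_x,u\rangle/\|y_x\|. \tag{13}$$

**Step 1: a direction toward the tree.** Suppose that $r_0\ge\rho/2$. We find a vector $u$ with

$$\|u\|\le32K^2,\qquad\langle y_x,u\rangle\le-\|y_x\|\quad\text{for all }x\in\mathcal B. \tag{14}$$

Let $\sigma$ be a deepest point of $\mathcal N$, with $\gamma(\sigma)$ nearest to $x_1\in\mathcal B$. Put $b=b(\sigma)$, or $b=0$ if $\sigma$ is the root. Moving up from $\sigma$ cannot reduce the distance to $x_1$, so $\langle x_1-\gamma(\sigma),b\rangle\ge0$.

For $x\in\mathcal B$, write $l=d_{\mathbb T}(\sigma,\sigma_x)$. Properties (E2) and (E1) give

$$\langle y_x,b\rangle\ge l/7-2K\delta,\qquad\langle y_x,\gamma(\sigma)-x_0\rangle\le-\|y_x\|^2+\|y_x\|(Kl+\delta).$$

Set $u_0=\gamma(\sigma)-x_0-14Kr_0b$. Since $\|y_x\|\le2r_0$, the terms containing $l$ have a nonpositive sum in $\langle y_x,u_0\rangle$. Therefore

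$$\langle y_x,u_0\rangle\le-\|y_x\|^2+\delta\|y_x\|+28K^2r_0\delta\le-\tfrac12r_0\|y_x\|.$$

The last step uses $\|y_x\|\ge r_0-\delta$ and $K^2\delta\le2r_0/C_4$. Also, $\|u_0\|\le r_0+2\delta+14K^2r_0\le16K^2r_0$. So $u=2u_0/r_0$ satisfies (14).

**Step 2: a direction along the tree.** Suppose that $r_0\le2\rho$. We find a vector $a$ with

$$\|a\|\le K,\qquad E_\theta'(x;a)\le-\tfrac12,\qquad\langle y_x,a\rangle\le4K\delta\quad\text{for all }x\in\mathcal B. \tag{15}$$

All of $\gamma(\mathcal N)$ lies within $3\rho$ of $x_0$, and hence within $4\rho$ of each point of $\mathcal B$. By Lemma 4(c), the downhill vector of any edge that meets $\mathcal N$ satisfies the first two conditions. It remains to choose the edge so that the third holds.

If $\mathcal N$ lies in the interior of one edge, take that edge. Then $\langle y_x,a\rangle=0$.

Otherwise, some vertex $p$ belongs to $\mathcal N$ or lies between two of its points. By (E1), $\mathcal N$ has diameter at most $42\rho$, so all of $\mathcal N$ is within $42\rho$ of $p$. Thus $\|x_0-\gamma(p)\|\le45K\rho$, which gives $p\ne\theta$. Exactly one edge at $p$ therefore leads downhill.

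Translate coordinates so that $\gamma(p)=0$, and let $t_i$ be the unit vectors along the edges leaving $p$. The function $\chi(x)=\max_i\langle x,t_i\rangle_+$ is $1$-Lipschitz.

Every nearest point to an $x\in\mathcal B$ has the form $rt_j$ with $0\le r\le42K\rho<1/7$. Every edge image has length at least $1/7$, so optimality along edge $j$ gives $r=\langle x,t_j\rangle_+$. If $\langle x,t_i\rangle>r$ for some $i$, then $r't_i$ would be closer to $x$ for $r'$ slightly larger than $r$. Hence $r=\chi(x)$. There are now two cases.

- Suppose that some $x_1\in\mathcal B$ has a nonzero nearest point on an uphill edge $i$. Take that edge, so that $a$ is a positive multiple of $-t_i$. Since $\langle x_1,t_i\rangle=\chi(x_1)$, every $x\in\mathcal B$ satisfies
$$\langle y_x,t_i\rangle\ge\langle x,t_i\rangle-\chi(x)\ge\chi(x_1)-2\delta-\chi(x)\ge-4\delta.$$
- Otherwise, $\mathcal N$ lies on the closed downhill edge $j$. Take that edge, so that $a$ is a positive multiple of $t_j$. Then $\langle y_x,t_j\rangle=\langle x,t_j\rangle-\chi(x)\le0$.

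In both cases (15) holds.

**Step 3: combining the directions.** If $r_0\ge2\rho$, the penalty is active throughout $\mathcal B$. Then (13) and (14) give

$$\Phi_\theta'(x;u)\le C_0\|u\|-M\le-\|u\|.$$

If $r_0\le\rho/2$, the penalty vanishes near $\mathcal B$. Then (15) gives $\Phi_\theta'(x;a)\le-1/2$, with $\|a\|\le K$.

If $\rho/2<r_0<2\rho$, use the direction $a+\zeta u$ with $\zeta=16K\delta/\rho$. Here $\|y_x\|\ge\rho/4$, so $\langle y_x,a+\zeta u\rangle\le0$. By (13), the penalty has nonpositive upper derivative in this direction. Moreover, $\zeta\|u\|\le512/C_4$. For large $C_4$, we get $\|a+\zeta u\|\le2K$ and

$$\Phi_\theta'(x;a+\zeta u)\le-\tfrac12+C_0\zeta\|u\|\le-\tfrac14 .$$

Normalizing the direction in each of the three cases proves the lemma. ∎

### C.4 Smoothing

Put $\mu=\delta/(12\Lambda)$. Following Lasry and Lions [24], define

$$\Psi_\theta(y)=\inf_z\Big\{\Phi_\theta(z)+\frac{\|z-y\|^2}{4\mu}\Big\},\qquad f_\theta(x)=\sup_y\Big\{\Psi_\theta(y)-\frac{\|y-x\|^2}{2\mu}\Big\}.$$

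The function $f_\theta(x)+\|x\|^2/(2\mu)$ is a supremum of affine functions, so it is convex. Likewise, $\Psi_\theta(y)-\|y\|^2/(4\mu)$ is concave. We also have

$$f_\theta(x)-\frac{\|x\|^2}{2\mu}=\sup_y\Big\{\Psi_\theta(y)-\frac{\|y\|^2}{4\mu}-\frac{\|y-2x\|^2}{4\mu}\Big\}.$$

The expression in braces is jointly concave in $(x,y)$, so the left side is concave. Hence $f_\theta$ is differentiable, and its gradient is Lipschitz with constant $1/\mu=O(K^7)$.

Both $\Phi_\theta$ and $\Psi_\theta$ are $\Lambda$-Lipschitz, so the two optimizations can be restricted to small balls:

$$f_\theta(x)=\max_{\|y\|\le2\mu\Lambda}\ \min_{\|z\|\le4\mu\Lambda}\Big\{\Phi_\theta(x+y+z)+\frac{\|z\|^2}{4\mu}-\frac{\|y\|^2}{2\mu}\Big\}. \tag{16}$$

This formula uses $\Phi_\theta$ only within distance $\delta/2$ of $x$. It is monotone in $\Phi_\theta$, and it commutes with adding a constant. We now check the three properties.

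*Property (i).* By (16), $f_\theta$ is $\Lambda$-Lipschitz and $|f_\theta-\Phi_\theta|\le\Lambda\delta/2\le1$. So its initial gap is at most $D+4\le2D$. The smoothness bound was shown above.

*Property (ii).* The penalty does not depend on $\theta$. By Lemma 4(b) and (16), near any point there are at most six functions $f_\theta$ up to additive constants. So there are at most six gradients at that point.

*Property (iii).* Suppose that $\|x_0-\gamma(\theta)\|>45K\rho$. Integrating Lemma 5 along segments gives

$$\Phi_\theta(x+t\hat u)\le\Phi_\theta(x)-t/(8K)\qquad\text{for }\|x-x_0\|\le\delta/2,\ \ 0\le t\le\delta/2.$$

By (16), $f_\theta(x_0+t\hat u)\le f_\theta(x_0)-t/(8K)$. Hence $\|\nabla f_\theta(x_0)\|\ge1/(8K)$.

By (E1), the images of distinct leaves are at least $2/7$ apart, while $45K\rho<1/7$. So each $x_0$ lies within $45K\rho$ of at most one of them. ∎
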